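# Limits of High-Dimensional Classification and Testing by Componentwise Medians

Claude

*Autonomous unpublished manuscript*

Under moment and weak dependence conditions, classes that are identified only by their means can be distinguished from training samples of fixed size as the dimension $p$ grows. We show that this fails for medians, and we determine what is possible instead. There are $n$ training vectors per class, with weakly dependent components and continuous marginals of arbitrary shape. The new vector shares the componentwise medians of its class, but not necessarily its distribution, and is not too diffuse between the class medians. In at least $s\le p/2$ components, the two training distribution functions differ by at least $\gamma$ at the pooled median. If $n\to\infty$ and $\log(np/s)=o(\log p)$, the minimax sum of error probabilities passes from 1 to 0 at the boundary $2n\omega\operatorname{arsinh}\gamma=\log\{p/(s\gamma)\}$, where $\omega\le1$ is an explicit function of $(\log p)/n$. For all $n\ge2$, $p$, and $s\le p/2$ we find the critical $\gamma$ up to constant factors, and attain it with one rank-based classifier that needs no moment conditions. For $s\le p/n$, an analogous sharp boundary governs the two-sample test of equal componentwise medians.

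KEY WORDS: Chebyshev polynomial; Componentwise median; Distribution shift; Minimax classification; Moment matching; Nonparametric Behrens–Fisher problem; Sparsity.

## 1. INTRODUCTION

Hall, Titterington, and Xue (2009) proposed classifying heavy-tailed, high-dimensional data by $L_1$ distance to componentwise sample medians. They noticed a difficulty that has no counterpart for means. A sample median is generally not centered at the population median, and the discrepancies can accumulate over components. They therefore let the sample sizes diverge. In a location-shift model with samples of size about $n$, they proved consistency when the proportion of informative components is of larger order than $n^{-1/2}$.

For means the difficulty can be removed. Hall and Pham (2010) allowed the two training samples and the new vector to have three unrelated noise distributions, so that a class is identified by its mean vector alone. Under moment and dependence conditions, their scale-adjusted centroid classifier is consistent when the squared distance between the mean vectors is of larger order than $1+(p/n)^{1/2}$. Thus $n=2$ suffices for any fixed difference in any fixed proportion of components. Is the difficulty with medians a defect of one classifier, or a property of the median?

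We show that it is a property of the median, and we measure it. We use the analog of Hall and Pham's model in which a class is identified by its componentwise medians. The marginals are continuous, the components are weakly dependent, and the new vector satisfies a nondegeneracy condition; see Section 3.1. At least $s$ of the $p$ components have *margin* at least $\gamma$, a distribution-free measure of the distance between two medians.

Our main result, Theorem 3, treats the case where $n\to\infty$, $s\le p/2$, and $\log(np/s)=o(\log p)$. It shows that the boundary between consistent classification and guessing is

$$2n\omega\operatorname{arsinh}\gamma=\log\{p/(s\gamma)\}.\tag{1.1}$$

Here $\omega$ is defined at (3.5), and equals 1 when $p\ge16^n$. For fixed $\gamma$ and $(\log p)/n\to\infty$, the critical proportion of informative components is therefore

$$s/p=\bigl(\gamma+\sqrt{1+\gamma^2}\bigr)^{-2n+o(n)}.$$

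This is far below $n^{-1/2}$, but no increase in dimension lowers it further. Theorem 1 gives bounds of the same form for each fixed $n$. Theorem 2 gives the order of the critical margin for all $n\ge2$, $p$, and $s\le p/2$, and an adaptive classifier that attains it. Theorem 4 finds the same barrier in two-sample testing, where there is no new vector at all.

In earlier work, Hennig and Viroli (2016) extended the median-based classifier to quantiles, again with diverging sample sizes. Sharp boundaries for sparse differences of means were obtained by Donoho and Jin (2008) and Ingster, Pouet, and Tsybakov (2009). If the new vector has exactly the distribution of one training sample, then rules that respond to any difference between distributions can succeed with fixed $n$ (Ray Choudhury et al. 2023; see also Bleakley and Ramdas 2026). Our lower bounds for classification do not apply to that smaller model, although our upper bounds do. Accumulated bias of sample quantiles is also studied for panel data (e.g., Arellano, Higgins, and Weidner 2026; Chiang and Wu 2026).

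Our proofs use the duality between polynomial approximation and moment matching (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011), and Chebyshev extrapolation as in Wu and Yang (2019). The scale $\{n\min(n,\log p)\}^{-1/2}$ appears in the estimation of binomial mixtures (Tian, Kong, and Valiant 2017; Vinayak et al. 2019). A ratio of logarithms like that in Theorem 2 appears in Carpentier and Verzelen's (2019) work on testing sparsity. The sharp constant in (1.1) rests on two constructions that we have not seen elsewhere: the polynomial (2.7), and the least favorable family of Section A.2.

## 2. DEFINITIONS OF CLASSIFIERS

### 2.1 Classes Identified by Medians

Let $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_n$, with $n\ge2$, be independent random samples of $p$-vectors, and let $Z$ be independent of both. The $k$th components have continuous distribution functions $F_k$, $G_k$, and $H_k$, with unique medians $\nu_{Xk}$, $\nu_{Yk}$, and $\nu_{Zk}$. We write $Z\in\Pi_X$ if $\nu_{Zk}=\nu_{Xk}$ for every $k$, and $Z\in\Pi_Y$ if $\nu_{Zk}=\nu_{Yk}$ for every $k$. Put $\sigma=1$ in the first case and $\sigma=-1$ in the second.

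Define
$$u_k=2F_k-1,\qquad v_k=2G_k-1,\qquad w_k=2H_k-1,\qquad \mu_k=\tfrac12(F_k+G_k).$$
If $t_k$ is a median of $\mu_k$, the *margin* of component $k$ is
$$\gamma_k=|F_k(t_k)-G_k(t_k)|=|u_k(t_k)|=|v_k(t_k)|.$$
It vanishes exactly when $\nu_{Xk}=\nu_{Yk}$. For symmetric noise $U$ and a shift of size $\delta$, it equals $P(|U|\le\delta/2)$.

### 2.2 Polynomial Classifiers

The population version of a summand in the median-based classifier is

$$|\nu_{Yk}-Z_k|-|\nu_{Xk}-Z_k|=\int\tfrac12\{\operatorname{sgn}u_k(t)-\operatorname{sgn}v_k(t)\}\operatorname{sgn}(t-Z_k)\,dt.\tag{2.1}$$

The expression in braces has no unbiased estimator. We replace it by a polynomial $\phi(u,v)$, and replace $dt$ by $d\mu_k(t)$.

Let $N=n-1$, and let $\phi$ have degree at most $N$ in each variable. Given $t$, put $\xi_i=\operatorname{sgn}(t-X_{ik})$ and $\xi_i'=\operatorname{sgn}(t-Y_{ik})$ for $i\le N$. Form $\hat\phi_k(t)$ by replacing each monomial $u^av^b$ with the average of all products of $a$ distinct $\xi_i$ and $b$ distinct $\xi'_i$. Then $\hat\phi_k(t)$ is unbiased for $\phi\{u_k(t),v_k(t)\}$. Using the remaining two observations as cut-points, define

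$$A_k(\phi)=\frac12\sum_{t\in\{X_{nk},Y_{nk}\}}\hat\phi_k(t)\operatorname{sgn}(t-Z_k),\qquad \bar A(\phi)=\frac1p\sum_{k=1}^pA_k(\phi).\tag{2.2}$$

Thus $EA_k(\phi)=\int\phi(u_k,v_k)\,w_k\,d\mu_k$. Define $B_k$ and $\bar B$ in the same way, but without the factor $\operatorname{sgn}(t-Z_k)$. These statistics depend only on ranks within components.

We classify using $\bar A(\phi)$, where $\phi(v,u)=-\phi(u,v)$, and test using $\bar B(\psi)$, where $\psi(v,u)=\psi(u,v)$. To *follow the sign* of a statistic is to assign $Z$ to $\Pi_X$ if the statistic is positive, and to $\Pi_Y$ otherwise.

When the medians agree, $u_k(t)v_k(t)\ge0$ for all $t$. The polynomials should therefore be small where $uv\ge0$ and large near $(\gamma,-\gamma)$. Write $x=\frac12(u+v)$ and $y=\frac12(u-v)$, and let $T_r$ be the Chebyshev polynomial of degree $r$. The simplest choice is

$$\psi=T_{n-2}(1-2uv),\qquad\phi=y\,\psi.\tag{2.3}$$

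Its growth is described by

$$T_r(1+2\gamma^2)=\tfrac12(\beta^{2r}+\beta^{-2r}),\qquad\beta=\gamma+\sqrt{1+\gamma^2}=e^{\operatorname{arsinh}\gamma}.\tag{2.4}$$

### 2.3 An Adaptive Classifier

Put $\Lambda=\log(np)$, $L=\min(n,\Lambda)$, and $d_0=\lfloor\sqrt{nL}/8\rfloor$. Call an integer $j$ a *level* if $\log n\le j\le\min(\Lambda/16,\,d_0/C_0)$, where $C_0$ is the absolute constant in Lemma 3. For each level, that lemma gives a polynomial $S_j:[-1,1]\to[0,1]$ of degree at most $d_0$, with $S_j\le e^{-j}$ on $[-1,0]$ and $S_j\ge1-e^{-j}$ on $[C_0j/d_0,1]$. Define

$$\phi_j=\tfrac12\{S_j(u)S_j(-v)-S_j(v)S_j(-u)\},\tag{2.5}$$

and define $\psi_j$ by adding the two products instead of subtracting them.

Next let $\hat t_k$ be the $n$th smallest of the $2n$ training values of component $k$. Let $g_k=\hat F_k(\hat t_k)-\hat G_k(\hat t_k)$, where $\hat F_k$ and $\hat G_k$ are the empirical distribution functions. This is Mood's median statistic. With $\tau=2\sqrt{\Lambda/n}$, put

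$$V_k=g_k\,\mathbf 1(|g_k|>2\tau)\operatorname{sgn}(\hat t_k-Z_k).\tag{2.6}$$

The classifier $\mathcal C_0$ follows the sign of $\bar A(\phi_j)$ at the first level where $|\bar A(\phi_j)|>2e^{-j}$. If there is no such level, it follows the sign of $\sum_kV_k$. It depends only on $n$, $p$, and the data. The corresponding test $\mathcal T_0$ rejects equality of medians if $\bar B(\psi_j)>2e^{-j}$ at some level, or if $|g_k|>2\tau$ for some $k$.

### 2.4 A Split Chebyshev Classifier

The polynomials (2.3) are very large at the corners $\pm(1,-1)$, which inflates the variance. Those at (2.5) are bounded, but lose a constant factor in the exponent. The following construction avoids both problems.

Take integers $1\le M<r$ and an odd integer $m\ge 1$. The zeros of $T_r(1-2z)$ are $z_j=\sin^2\{(2j-1)\pi/(4r)\}$, for $1\le j\le r$. Factor $T_r(1-2z)$ into
$$T_{\rm lo}(z)=\prod_{j\le M}(1-z/z_j),\qquad T_{\rm hi}(z)=\prod_{j>M}(1-z/z_j).$$
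We evaluate the two factors at different points. Put $K(y)=\{T_m(y)/(my)\}^2$ and $z_\pm=\frac12\{1+uv\pm\sqrt{(1-u^2)(1-v^2)}\}$, and define

$$\psi=\tfrac12\,T_{\rm lo}(uv)^2\{T_{\rm hi}(z_+)^2+T_{\rm hi}(z_-)^2\}\,K(x)K(y)^{2M+1},\qquad\phi=my\,\psi.\tag{2.7}$$

The square roots cancel, so these are polynomials, of degree at most $2r+8Mm$ in each variable. The classifier $\mathcal C_1$ follows the sign of $\bar A(\phi)$ if $|\bar A(\phi)|>4/m$, and otherwise agrees with $\mathcal C_0$. The test $\mathcal T_1$ rejects if $\bar B(\psi)>4/m$ or if $\mathcal T_0$ rejects. The parameters, which depend on $\gamma$, are chosen in Section A.5.

## 3. THEORETICAL PROPERTIES

### 3.1 Conditions

Fix $\kappa\in(0,1]$ and $R\ge1$. Let $\rho_{kl}$ be the largest of the three maximal correlations between components $k$ and $l$ of $X_1$, of $Y_1$, and of $Z$. We assume that

$$\gamma_k\ge\gamma\ \text{ for at least $s$ values of $k$, where } 0<\gamma<1,\tag{3.1}$$

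$$\max_k\sum_{l=1}^p\rho_{kl}\le R,\tag{3.2}$$

$$|w_k(t)|\ge\kappa\min\{|u_k(t)|,|v_k(t)|\}\quad\text{for all $k$ and all $t$ between $\nu_{Xk}$ and $\nu_{Yk}$}.\tag{3.3}$$

Under condition (4.3) of Hall, Titterington, and Xue (2009), a median difference that is bounded away from zero gives a margin that is bounded away from zero. Their pairwise $\psi$-mixing condition (4.9) implies (3.2), because maximal correlation is at most the $\psi$-mixing coefficient (Bradley 2005).

Some condition like (3.3) is needed, since a very diffuse $Z$ says almost nothing about its medians. It holds with $\kappa=1$ if $Z$ has the distribution of its training sample. It also holds if the training densities are uniformly bounded and the densities of the $Z_k$ are uniformly positive within a fixed distance of their medians. We assume no moments, and no bound on the median differences.

Define
$$\operatorname{err}(\mathcal C)=\sup P_X\{\mathcal C(Z)=Y\}+\sup P_Y\{\mathcal C(Z)=X\}.$$
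The suprema are over distributions satisfying (3.1)–(3.3), with $Z\in\Pi_X$ and $Z\in\Pi_Y$, respectively. Let $\operatorname{err}^*$ be the infimum over all classifiers. Guessing gives the value 1. All our lower bounds already hold when $\kappa=1$ and the components are independent.

### 3.2 Properties for Fixed Sample Size

**Theorem 1.** *Fix $n\ge2$ and $\gamma,q\in(0,1)$. Let $s=\lceil qp\rceil$ and $p\to\infty$, and let $\beta$ be as at (2.4).*

*(a) If $q<(1+8\gamma\beta^{2n})^{-1}$, then $\operatorname{err}^*\to1$.*

*(b) If $q\ge Cn\kappa^{-1}\gamma^{-3}\beta^{-2n}$, where $C$ is an absolute constant, then $\operatorname{err}^*\to0$.*

For example, take $n=10$ and $\gamma=0.1$, which is the margin between normal populations about a quarter of a standard deviation apart. If 14% of the components have this margin, then in the worst case no classifier asymptotically improves on guessing. Heavy tails are not the cause. The proof of (a) uses a finite family of marginals with positive densities, and their tails can be taken to be light.

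Since $\beta^2<3+2\sqrt2$, no margin, however close to 1, compensates for a proportion below $\{1+8(3+2\sqrt2)^n\}^{-1}$.

### 3.3 Properties for Arbitrary Sample Size, Dimension, and Sparsity

With $L=\min\{n,\log(np)\}$ as before, define

$$\ell=\log(np/s),\qquad\gamma_0=\ell/\sqrt{nL}.\tag{3.4}$$

**Theorem 2.** *Let $n\ge2$ and $1\le s\le p/2$.*

*(a) There is $C=C(\kappa,R)$ such that, if $\gamma\ge C\gamma_0$, then $\operatorname{err}(\mathcal C_0)\le C\{(s\gamma^2)^{-1}+p^{-1/4}\}$.*

*(b) For each $\epsilon>0$ there is $c=c(\epsilon)>0$ such that, if $\gamma\le c(\gamma_0+s^{-1/2})$, then $\operatorname{err}^*\ge1-\epsilon$.*

Thus the critical margin is of order $\gamma_0+s^{-1/2}$, and $\mathcal C_0$ attains this order without knowing $s$, $\gamma$, $\kappa$, or $R$. In particular, for fixed $\gamma$ there is $c>0$ such that $\mathcal C_0$ is consistent whenever $n\to\infty$, $s\to\infty$, and $s/p\ge e^{-cn}$.

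### 3.4 The Sharp Boundary

For $0\le t\le1$, let
$$I(t)=\sup_{\alpha\ge0}(t\alpha-\log\cosh\alpha)=\tfrac12(1+t)\log(1+t)+\tfrac12(1-t)\log(1-t).$$
This function is convex and increasing, with $t^2/2\le I(t)\le t^2$ and $I(1)=\log2$. Define $\omega$ by

$$4nI(\omega)=\log p\quad\text{if }p<16^n,\qquad\omega=1\quad\text{otherwise}.\tag{3.5}$$

We regard $n$, $s$, and $\gamma$ as functions of $p$, and assume that

$$n\to\infty,\qquad s\le p/2,\qquad\log(np/s)=o(\log p).\tag{3.6}$$

The last condition says that $n$ and $p/s$ grow more slowly than every power of $p$. It permits $(\log p)/n$ to tend to zero, to a constant, or to infinity.

**Theorem 3.** *Assume (3.6), and put*
$$\Gamma=\frac{2n\omega\operatorname{arsinh}\gamma}{\log\{p/(s\gamma)\}}.$$
*If $\liminf\Gamma>1$, then $\operatorname{err}^*\to0$. If $\limsup\Gamma<1$, then $\operatorname{err}^*\to1$.*

Two cases, besides the one in Section 1, illustrate the result. If half of the components are informative and $p\ge16^n$, the critical margin is asymptotic to $(\log n)/(2n)$. This is much smaller than the $n^{-1/2}$ sampling error of a sample median. If instead $\log p=o(n)$ and $\log n=o\{\log(p/s)\}$, then under (3.6) the critical margin is asymptotic to $\log(p/s)/\sqrt{2n\log p}$.

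Throughout (3.6) the critical margin is $p^{-o(1)}$, whereas Hall and Pham's classifier handles mean differences of size $p^{-1/4+o(1)}$. When $n$ or $p/s$ grows like a power of $p$, Theorem 2 gives the order of the boundary, but we have not found the constant.

### 3.5 Testing Equality of Medians

Now discard $Z$ and (3.3). Consider testing the hypothesis that $\nu_{Xk}=\nu_{Yk}$ for all $k$ against (3.1), with (3.2) holding in both cases. The hypothesis does not require $F_k=G_k$. The analogous problem for means was treated by Chen and Qin (2010). Let $\operatorname{err}_0^*$ be the infimum, over all tests, of the sum of the two maximal error probabilities.

**Theorem 4.** *(a) In the setting of Theorem 1, $\operatorname{err}_0^*\to1$ if $q<(1+\beta^{2n})^{-1}$, and $\operatorname{err}_0^*\to0$ if $q\ge Cn\gamma^{-1}\beta^{-2n}$.*

*(b) Assume (3.6) and $s\le p/n$. Then the conclusions of Theorem 3 hold for $\operatorname{err}_0^*$, with $\log(p/s)$ as the denominator of $\Gamma$.*

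## APPENDIX: TECHNICAL ARGUMENTS

### A.1 Preliminary Results

For independent pairs $(U_i,U_i')$, the maximal correlation between the collections $(U_i)$ and $(U_i')$ is the largest of the maximal correlations within pairs (Witsenhausen 1975). Hence, if $W_k$ depends only on the $k$th components of the data, (3.2) gives

$$\operatorname{var}\Bigl(\sum_kW_k\Bigr)\le R\sum_kEW_k^2.\tag{A.1}$$

Write $\|\phi\|$ for the maximum of $|\phi|$ on $[-1,1]^2$. The next lemma is related to the bounds on Bernstein coefficients in Vinayak et al. (2019), but we need the precise exponent.

**Lemma 1.** *If $\phi$ has degree at most $d\le N$ in each variable, then the variances of $\bar A(\phi)$ and $\bar B(\phi)$ are at most $Rp^{-1}n^4\|\phi\|^2\exp\{4NI(d/N)\}$.*

*Proof.* By (A.1), and by conditioning on the cut-point, it suffices to show that $E\hat\phi_k(t)^2\le n^4\|\phi\|^2e^{4NI(d/N)}$. Put $u=u_k(t)$ and $v=v_k(t)$. By continuity we may take $|u|,|v|<1$. Expand
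$$\phi\bigl(u+\zeta\sqrt{1-u^2},\,v+\zeta'\sqrt{1-v^2}\bigr)=\sum_{a,b}c_{ab}\zeta^a\zeta'^b.$$
Let $U_a$ be the average of the products of $a$ distinct standardized signs $(\xi_i-u)/\sqrt{1-u^2}$, and define $U_b'$ similarly. Then $\hat\phi_k(t)=\sum c_{ab}U_aU_b'$. Indeed, both sides are affine in each sign and symmetric within each sample, and they agree when the signs in each sample are replaced by a common real number. By orthogonality,
$$E\hat\phi_k(t)^2=\sum_{a,b}c_{ab}^2\binom Na^{-1}\binom Nb^{-1}.$$

If $z=u+\zeta\sqrt{1-u^2}$ and $|\zeta|=\sinh\alpha$, the Cauchy–Schwarz inequality gives
$$(|1-z|+|1+z|)^2\le2\Bigl\{\frac{|1-z|^2}{1-u}+\frac{|1+z|^2}{1+u}\Bigr\}=4(1+|\zeta|^2)=4\cosh^2\alpha.$$
By Bernstein's inequality, a polynomial of degree $d$ that is bounded by 1 on $[-1,1]$ is bounded by $e^{d\alpha}$ where $|1-z|+|1+z|\le2\cosh\alpha$. Applying this in each variable, Cauchy's estimate gives
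$$|c_{ab}|\le\|\phi\|e_ae_b,\qquad e_a=\inf_{\alpha>0}\,e^{d\alpha}/\sinh^a\alpha.$$

For each $0\le a\le N$ there is $\alpha>0$ with $\binom Na\sinh^{2a}\alpha\ge n^{-1}\cosh^{2N}\alpha$. For $0<a<N$, take $\tanh^2\alpha=a/N$ and note that $\operatorname{Bin}(N,a/N)$ has its mode at $a$. For $a=0$ or $a=N$, take $\alpha$ small or large. Therefore $e_a^2/\binom Na\le ne^{2NI(d/N)}$. Summing over $a$ and $b$ completes the proof. ∎

**Lemma 2.** *Let $b\ge0$ satisfy $\frac12\int_{-1}^1b\le\eta$. Let $\phi$ be antisymmetric and $\psi$ symmetric. Suppose that on $[-1,1]^2$ each is at most $b(x)$ in absolute value where $uv\ge0$, and at least $-b(x)$ where $u>0>v$. Then $\sigma EA_k(\phi)\ge-\eta$ and $EB_k(\psi)\ge-\eta$, and $EB_k(\psi)\le\eta$ if $\gamma_k=0$.*

*Suppose also that $0<h\le\gamma_k/2$, and that $\phi,\psi\ge\Phi\ge0$ where $|u-\gamma_k|\le h$ and $|v+\gamma_k|\le h$. Then*
$$\sigma EA_k(\phi)\ge-\eta+\tfrac14\kappa\gamma_kh\Phi,\qquad EB_k(\psi)\ge-\eta+\tfrac12h\Phi.$$

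*Proof.* If $u_k(t)>0>v_k(t)$, then $\nu_{Xk}<t<\nu_{Yk}$. By (3.3), $\sigma w_k(t)\ge\kappa\min\{|u_k(t)|,|v_k(t)|\}$. If $u_k(t)<0<v_k(t)$, the same bound holds for $-\sigma w_k(t)$, and antisymmetry of $\phi$ compensates for the sign. Hence the integrands $\sigma\phi w_k$ and $\psi$ are everywhere at least $-b(x)$. If $\gamma_k=0$, then $u_kv_k\ge0$ everywhere, and so $\psi\le b(x)$. Under $\mu_k$, the variable $x=2\mu_k(t)-1$ is uniform on $[-1,1]$. This proves the first assertions.

By monotonicity, $|u_k(t)-u_k(t_k)|+|v_k(t)-v_k(t_k)|=2|x|$. On the event $|x|\le h/2$, which has $\mu_k$-probability $h/2$, the integrands are therefore at least $\kappa\gamma_k\Phi/2$ and $\Phi$, respectively. ∎

The following construction is standard (see Diakonikolas et al. 2010).

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. For each integer $j\ge1$ and each $\epsilon\in(0,1]$, some polynomial $S:[-1,1]\to[0,1]$ of degree at most $C_0j/\epsilon$ satisfies $S\le e^{-j}$ on $[-1,0]$ and $S\ge1-e^{-j}$ on $[\epsilon,1]$.*

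*Proof.* Consider the function that equals $1/8$ on $[-1,0]$, equals $7/8$ on $[\epsilon,1]$, and is linear in between. By Jackson's theorem it is uniformly within $1/8$ of a polynomial $f$ of degree $O(1/\epsilon)$. Take $S(u)=P[\operatorname{Bin}\{8j,f(u)\}>4j]$, and apply Hoeffding's inequality. ∎

### A.2 A General Lower Bound

**Proposition 1.** *Let $d$ be an integer with $n\gamma\le d\le n$. Put $\chi=0$ if $d=n$, and otherwise put*
$$\chi=288\,n^4(1-\gamma^2)^{-2n}\exp\{-4nI(d/n)\}.$$
*Then, with $q_d=(1+8\gamma\beta^{2d})^{-1}$,*
$$\operatorname{err}^*\ge1-2P\{\operatorname{Bin}(p,q_d)<s\}-\sqrt{p\chi}.$$
*The same bound holds for $\operatorname{err}_0^*$, with $q_d=(1+\beta^{2d})^{-1}$.*

*Proof. Step 1: A family of marginals.* For $|\theta|\le1$, let
$$u_\theta=\frac{\theta+\gamma}{1+\gamma\theta},\qquad v_\theta=\frac{\theta-\gamma}{1-\gamma\theta}.$$
Let $\Theta\subset(\gamma,1)$ be a finite set, to be specified in Step 5. Choose numbers $t_\theta>2$ that increase strictly with $\theta\in\Theta$. On $\Theta$, both $u_\theta$ and $v_\theta$ increase, with $u_\theta>\gamma$ and $v_\theta>0$. So, for any sufficiently small $\iota>0$, there are distributions $F^-$ and $G^-$ with positive densities on $(-\infty,0)$ such that
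$$F^-(-1)=\frac1{1+\gamma},\quad G^-(-1)=1-\iota,\quad F^-(-t_\theta)=\frac1{1+u_\theta},\quad G^-(-t_\theta)=\frac1{1+v_\theta}$$
for all $\theta\in\Theta$. Let $F^+$ and $G^+$ be the reflections about 0 of $G^-$ and $F^-$, respectively. Put
$$F_\theta=\tfrac12(1+u_\theta)F^-+\tfrac12(1-u_\theta)F^+,\qquad G_\theta=\tfrac12(1+v_\theta)G^-+\tfrac12(1-v_\theta)G^+.$$
Then $G_{-\theta}$ is the reflection of $F_\theta$. The pair $(F_0,G_0)$ has medians $-1$ and $1$, and margin $\gamma$. For $\theta\in\Theta$, the pair $(F_{\pm\theta},G_{\pm\theta})$ has the *common* median $\mp t_\theta$.

Draw $n$ observations from each of $F_\theta$ and $G_\theta$, and let $J$ be the total number that are negative. The likelihood ratio against $\theta=0$ is

$$(1+\theta)^J(1-\theta)^{2n-J}(1-\gamma^2\theta^2)^{-n}.\tag{A.2}$$

Thus $J$ is sufficient. Let $P_\theta\in\mathbb R^{2n+1}$ be its distribution, which does not depend on $\Theta$ or $\iota$.

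*Step 2: Halving the degree.* Put $z=u_\theta v_\theta=(\theta^2-\gamma^2)/(1-\gamma^2\theta^2)$. Then

$$z+\gamma^2=\frac{(1-\gamma^4)\theta^2}{1-\gamma^2\theta^2},\quad1+\gamma^2z=\frac{1-\gamma^4}{1-\gamma^2\theta^2},\quad1-z=\frac{(1+\gamma^2)(1-\theta^2)}{1-\gamma^2\theta^2}.\tag{A.3}$$

The even part of (A.2) is a linear combination of the functions $\theta^{2i}(1-\gamma^2\theta^2)^{-n}$ with $0\le i\le n$. By (A.3), these are multiples of $(z+\gamma^2)^i(1+\gamma^2z)^{n-i}$. Hence $\bar P(z)=\frac12(P_\theta+P_{-\theta})$ is a polynomial in $z$ of degree at most $n$. The value $\theta=0$ corresponds to $z=-\gamma^2$, and $\theta\in(\gamma,1)$ corresponds to $z\in(0,1)$.

For complex $\theta$, (A.2) and (A.3) give
$$\|P_\theta\|_1^{1/n}=\frac{(1-\gamma^2)(1+|\theta|^2)+(1+\gamma^2)|1-\theta^2|}{2|1-\gamma^2\theta^2|}=\frac{|1+\gamma^2z|+|z+\gamma^2|}{2(1+\gamma^2)}+\frac{|1-z|}2.$$
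The right side is at most $\frac12(1+|z|+|1-z|)$. So $\|\bar P(z)\|_1\le\cosh^{2n}\alpha$ on the ellipse $|z|+|1-z|=\cosh2\alpha$.

Write $\bar P(z)=\sum_{i\le n}c_iT_i(1-2z)$, with vector coefficients. Substitute $1-2z=\frac12(\zeta+\zeta^{-1})$ and apply Cauchy's estimate on $|\zeta|=e^{2\alpha}$. This gives $\|c_i\|_1\le2e^{-2i\alpha}\cosh^{2n}\alpha$ for all $\alpha\geq0$, and so

$$\|c_i\|_1\le2\exp\{-2nI(i/n)\}.\tag{A.4}$$

*Step 3: Extrapolation.* Given distinct nodes $\zeta_0,\ldots,\zeta_d\in[0,1]$, let $\lambda_j$ be the Lagrange weights for which $f(-\gamma^2)=\sum_j\lambda_jf(\zeta_j)$ whenever $\deg f\le d$. Put $\lambda=\sum_j|\lambda_j|$. Then $\sum_j\lambda_j=1$ and $\lambda\ge T_d(1+2\gamma^2)$. The weights alternate in sign, so equality holds when the nodes are the extreme points of $T_d(1-2z)$.

Moving the two end nodes slightly inward, we obtain nodes in $(0,1)$ with $\lambda<\beta^{2d}$. Let $\theta_j\in(\gamma,1)$ correspond to $\zeta_j$, and put $\Delta=P_0-\sum_j\lambda_j\bar P(\zeta_j)$.

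Only the coefficients $c_i$ with $i>d$ contribute to $\Delta$. In particular, $\Delta=0$ if $d=n$. For $i>d$ we have $T_i(1+2\gamma^2)\le\beta^{2(i-d)}\lambda$. Also $I'(t)=\operatorname{artanh}t\ge\gamma\ge\log\beta$ for $t\ge d/n$. Hence (A.4) yields

$$\|\Delta\|_1\le4\lambda\sum_{d<i\le n}\beta^{2(i-d)}e^{-2nI(i/n)}\le4n\lambda\,e^{-2nI(d/n)}.\tag{A.5}$$

*Step 4: A dominating mixture.* Pair each pattern of signs of the $2n$ observations with the pattern obtained by exchanging the two samples. When $\theta=0$, the two probabilities have geometric mean $4^{-n}(1-\gamma^2)^n$. By (A.2), it follows that $P_\theta(i)\ge(1-\gamma^2)^n\pi_\theta(i)$, where $\pi_\theta$ is the $\operatorname{Bin}\{2n,(1+\theta)/2\}$ distribution.

At $\theta=i/n-1$ we have $\pi_\theta(i)\ge1/(2n+1)$. If this $\theta$ lies in $(-\gamma,\gamma)$, move it to the nearer endpoint. That multiplies $\pi_\theta(i)$ by at least $(1-\gamma^2)^n$, because the Bernoulli Kullback–Leibler divergence involved is at most $-\frac12\log(1-\gamma^2)$.

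After a small perturbation, we obtain $\theta_i'$ with $\gamma<|\theta_i'|<1$ and $P_{\theta_i'}(i)\ge(1-\gamma^2)^{2n}/(3n)$. The average $P'$ of these $2n+1$ distributions satisfies

$$\min_iP'(i)\ge(1-\gamma^2)^{2n}/(9n^2).\tag{A.6}$$

*Step 5: Priors for classification.* Let $\Theta$ consist of the $\theta_j$ and the $|\theta_i'|$. The mass that $F_0$ gives to $[-1,1]$ is $a=\frac12\{\gamma+(1-\gamma)\iota\}<\frac12$. Take $\iota$ so small that $q=(1+16a\lambda)^{-1}\ge q_d$.

Let $D_X$ be the equal mixture of the uniform distribution on $[-2,-1]$ and of $F_0$ conditioned on $[-1,1]$. Let $D_Y$ be its reflection. Let $W$ be a symmetric distribution whose density is positive exactly outside $[-1,1]$. Put
$$H_X=2aD_X+(1-2a)W,\qquad H_Y=2aD_Y+(1-2a)W.$$
On $[-1,1]$ these distribution functions agree with $F_0$ and $G_0$, respectively. They therefore have the required medians and satisfy (3.3) with $\kappa=1$.

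For a common median $\nu=\pm t_\theta$, let $W_\nu$ have a positive density and put mass $2/3$ on the side of $\nu$ away from the origin. Then $\frac14D+\frac34W_\nu$ has median $\nu$ for *both* $D=D_X$ and $D=D_Y$.

For each class $\sigma$, choose the marginals of the $p$ components independently, as follows.

- With probability $q$, take $\theta=0$, and give $Z_k$ the distribution $H_X$ if $\sigma=1$ and $H_Y$ if $\sigma=-1$.
- With probability $(1-q)/2$, select $j$ with probability $|\lambda_j|/\lambda$, and take $\theta=\pm\theta_j$ with a random sign. Take $D=D_Y$ if $\sigma\lambda_j>0$, and $D=D_X$ otherwise.
- With probability $(1-q)/2$, take $\theta=\theta_i'$ with $i$ uniform, and take $D=D_X$ or $D=D_Y$ with equal probabilities.

In the last two cases $Z_k$ has the distribution $\frac14D+\frac34W_\nu$, where $\nu$ is the common median. Given these choices, let all components be independent. Every realization satisfies (3.2) and (3.3), and (3.1) fails with probability at most $P\{\operatorname{Bin}(p,q_d)<s\}$.

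Let $Q_X$ and $Q_Y$ be the resulting distributions of $(J,Z_k)$. Since $2aq=(1-q)/(8\lambda)$,
$$Q_X-Q_Y=\frac{1-q}{8\lambda}\,\Delta\otimes(D_X-D_Y),\qquad Q_Y\ge\frac{1-q}{16}\,P'\otimes(D_X+D_Y).$$
By (A.5) and (A.6), their chi-squared divergence is at most
$$\frac1{2\lambda^2}\sum_i\frac{\Delta(i)^2}{P'(i)}\le\chi.$$
By sufficiency and Pinsker's inequality, the total variation distance between the two distributions of all the data is at most $\sqrt{p\chi}$. The bound for $\operatorname{err}^*$ follows.

*Step 6: Priors for testing.* Under both hypotheses, with probability $1/2$ take $\theta=\theta_i'$ with $i$ uniform. Under the null hypothesis, give $\pm\theta_j$ total probability $\lambda_j/(1+\lambda)$ for each positive $\lambda_j$. Under the alternative, give $\pm\theta_j$ total probability $|\lambda_j|/(1+\lambda)$ for each negative $\lambda_j$, and give $\theta=0$ probability $1/(1+\lambda)\ge q_d$. The two signs are equally likely throughout.

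These probabilities sum to 1 because $\sum_j\lambda_j=1$. The two distributions of $J$ differ by $\Delta/(1+\lambda)$, and each is at least $P'/2$. Their chi-squared divergence is therefore at most $\chi$, and we conclude as in Step 5. ∎

### A.3 Proofs of Theorems 1 and 4(a)

The lower bounds follow from Proposition 1 with $d=n$, and the law of large numbers.

For the upper bounds, apply Lemma 2 to (2.3), with $b=\eta=1$ and $h=\gamma/n$. Since $\operatorname{arsinh}(\gamma-h)\ge\operatorname{arsinh}\gamma-h$, (2.4) gives
$$T_{n-2}\{1+2(\gamma-h)^2\}\ge\tfrac12e^{-6}\beta^{2n}.$$
If $\gamma_k\ge\gamma$, then on the square in Lemma 2 this is a lower bound for $\psi$, and $y\ge\gamma/2$ there. Applying the two conclusions of the lemma separately,

$$\sigma E\bar A(\phi)\ge-1+\frac sp\,\frac{\kappa\gamma^3\beta^{2n}}{16e^6n},\qquad E\bar B(\psi)\ge-1+\frac sp\,\frac{\gamma\beta^{2n}}{4e^6n}.\tag{A.7}$$

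If all medians agree, then $E\bar B(\psi)\le1$. Since $\|\phi\|,\|\psi\|\le T_n(3)\le6^n$, Lemma 1 bounds both variances by $Rn^4\,576^n/p$.

With $C=64e^6$, the relevant right side in (A.7) is at least 3. Follow the sign of $\bar A(\phi)$, or reject when $\bar B(\psi)>2$. By Chebyshev's inequality the error probabilities tend to zero. ∎

### A.4 Proof of Theorem 2

*Part (a).* We have $4NI(d_0/N)\le8d_0^2/n\le\Lambda/8$. If any level exists, then $n\le e^{\Lambda/16}$. By Lemma 1, the probability that $|\bar A(\phi_j)-E\bar A(\phi_j)|>e^{-j}$ at some level is at most
$$Rn^5e^{-\Lambda}e^{\Lambda/8}\sum_{1\le j\le\Lambda/16}e^{2j}\le2Rp^{-1/4}.$$
Exclude this event. Lemma 2 applies to (2.5) with $b=\eta=e^{-j}$, so $\sigma\bar A(\phi_j)\ge-2e^{-j}$ at every level. Any decision made at a level is therefore correct. We now distinguish two cases.

*Case 1: $\gamma<4\tau$.* Since $\gamma\ge C\gamma_0$, we have $\ell\le8\Lambda/C$ and $\sqrt{nL}\ge C\ell/\gamma$. Also $\ell\ge\log4>1$. Put $j=\lceil2\ell\rceil\le3\ell$. For large $C$ we have $d_0\ge C\ell/(16\gamma)$, so $j$ is a level and $C_0j/d_0\le\gamma/2$.

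For components with $\gamma_k\ge\gamma$, use Lemma 2 with $h=\gamma/2$ and $\Phi=1/4$. Because $\gamma\ge C/n$,
$$\sigma E\bar A(\phi_j)+e^{-j}\ge\frac{\kappa s\gamma^2}{32p}\ge\frac{\kappa C^2}{32}e^{-2\ell}>4e^{-j}.$$
Thus a decision is made at some level, and it is correct.

*Case 2: $\gamma\ge4\tau$.* It suffices to show that $\sum_kV_k$ has the right sign. Let $\mathcal E_k$ be the event that $2\hat F_k-1$ and $2\hat G_k-1$ are uniformly within $\tau$ of $u_k$ and $v_k$. The inequality $P(\sup|\hat F-F|>t)\le2e^{-2nt^2}$ (Massart 1990) gives $P(\mathcal E_k^c)\le p^{-2}$.

Note that $g_k=2\hat F_k(\hat t_k)-1=1-2\hat G_k(\hat t_k)$. Suppose that $\mathcal E_k$ holds and $g_k>2\tau$. Then $u_k(\hat t_k)\ge g_k/2$ and $v_k(\hat t_k)\le-g_k/2$, so $\sigma w_k(\hat t_k)\ge\kappa g_k/2$. The case $g_k<-2\tau$ is symmetric. Writing $V_k'=V_k\mathbf 1(\mathcal E_k)$, we obtain $\sigma EV_k'\ge\frac12\kappa EV_k'^2$.

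On $\mathcal E_k$ we also have $|g_k|\ge\gamma_k-\tau$, as is seen by comparing $\hat t_k$ with $t_k$ and using monotonicity. Hence $\sum_kEV_k'^2\ge s\gamma^2/4$. By (A.1) and Chebyshev's inequality,
$$P\Bigl(\sigma\sum_kV_k\le0\Bigr)\le\frac{16R}{\kappa^2s\gamma^2}+\frac1p.$$
This proves (a).

The same argument, with $\psi_j$ in place of $\phi_j$, shows that both error probabilities of $\mathcal T_0$ are $O(p^{-1/4})$ when $\gamma\ge C\gamma_0$. Here we use the fact that, on $\mathcal E_k$, $|g_k|\le2\tau$ if $\gamma_k=0$ and $|g_k|>2\tau$ if $\gamma_k\ge4\tau$.

*Part (b).* First suppose that $\gamma\sqrt s$ is small. Take independent normal components with unit variance. Give $s$ of them means $\pm\delta$ in the two classes, with $\delta\asymp\gamma$ chosen to produce margin $\gamma$, and give the rest mean 0. Let $Z$ have the distribution of its class. The two distributions of $Z$ are $O(\gamma\sqrt s)$ apart in total variation, so $\operatorname{err}^*\ge1-O(\gamma\sqrt s)$.

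This settles the case $\gamma\le2cs^{-1/2}$. It also settles the case $p\le p_0$, for any fixed $p_0$, because $\gamma_0\sqrt s$ is then bounded. We may therefore assume that $p$ is large and $\gamma\le2c\gamma_0$.

Apply Proposition 1 with $d=\min\{n,\lceil2\sqrt{n\Lambda}\rceil\}\le3\sqrt{nL}$. If $d<n$, then $L=\Lambda<n/4$ and $\gamma\le2c\sqrt{\Lambda/n}$. For small $c$ it follows that $d\ge n\gamma$ and $(1-\gamma^2)^{-2n}\le e^\Lambda$. Since $4nI(d/n)\ge8\Lambda$, we obtain $p\chi\le288p^{-6}$. If $d=n$, then $\chi=0$.

For small $c$ we also have $\beta^{2d}\le e^{12c\ell}\le e^{\ell/8}$ and $\gamma\le16c\,e^{\ell/8}n^{-1/2}$. Therefore
$$q_d^{-1}\le1+128c\,(p/s)^{1/4}\le(p/s)^{1/2}.$$
Thus $pq_d\ge\max(\sqrt2\,s,\sqrt p)$, and Chebyshev's inequality gives $P\{\operatorname{Bin}(p,q_d)<s\}\le12p^{-1/2}$. This proves (b). ∎

### A.5 Proofs of Theorems 3 and 4(b)

We need one more lemma. Since $m$ is odd, $|T_m(y)|=|\sin(m\arcsin y)|$. Hence

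$$0\le K(y)\le\min\{1,(my)^{-2}\},\qquad K(y)\ge e^{-(my)^2}\ \text{ if }|my|\le1.\tag{A.8}$$

**Lemma 4.** *The polynomials (2.7) satisfy the conditions in the first paragraph of Lemma 2, with $b=K$ and $\eta=2/m$. Moreover, $\|\phi\|,\|\psi\|\le e^{4r/m}$.*

*Proof.* We first show that

$$|T_{\rm lo}(z)T_{\rm hi}(z')|\le1\qquad\text{whenever }0\le z\le z'\le1.\tag{A.9}$$

This holds when $z=z'$. Choose $z_*\in(z_M,z_{M+1})$ with $|T_r(1-2z_*)|=1$. Then $T_{\rm hi}$ is positive and decreasing on $[0,z_*]$, and $|T_{\rm lo}|$ is increasing on $[z_*,1]$.

If $z'\le z_*$, then $0<T_{\rm hi}(z')\le T_{\rm hi}(z)$, which gives (A.9). If $z'>z_*$, it suffices to show that $|T_{\rm lo}(z)|\le|T_{\rm lo}(z')|$. This is clear for $z\ge z_*$. For $z<z_*$, the first case gives $|T_{\rm lo}(z)|\le1/T_{\rm hi}(z_*)=|T_{\rm lo}(z_*)|$. So (A.9) holds.

The identities $(1\pm uv)^2-(1-u^2)(1-v^2)=(u\pm v)^2$ imply that $\max(0,uv)\le z_\pm\le1$ and $z_+z_-=x^2$. By (A.8), $|my|K(y)\le1$. So (A.9) gives $|\phi|,|\psi|\le K(x)$ where $uv\ge0$. Where $u>0>v$, both polynomials are nonnegative. Also $\frac12\int_{-1}^1K\le2/m$.

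Finally, suppose that $uv<0$, so that $0<-uv\le y^2$. Taking $z=0$ in (A.9) gives $|T_{\rm hi}(z_\pm)|\le1$. By (A.8),
$$0\le T_{\rm lo}(uv)K(y)^M\le\prod_{j\le M}\{1+1/(m^2z_j)\}\le T_r(1+2m^{-2})\le e^{2r/m}.$$
The bound on the norms follows. ∎

Let $\ell'$ be the denominator of $\Gamma$, for classification or for testing as appropriate. By (3.5) and (3.6), $n\omega\asymp\sqrt{nL}\ge\sqrt n$. If $\Gamma$ is bounded, then $\ell'\to\infty$. For testing this follows from $s\le p/n$. For classification, a subsequence with bounded $\ell'$ would have $\gamma\to0$, contradicting $\ell'\ge\log(1/\gamma)$.

*Lower bound.* Suppose that $\limsup\Gamma<1$. Apply Proposition 1 with $d=\min\{n,\lceil(1+\epsilon)n\omega\rceil\}$. For small fixed $\epsilon>0$, eventually $\beta^{2d}\le e^{(1-\epsilon)\ell'}$. In both problems this gives $q_d^{-1}=1+o(p/s)$. Hence $pq_d\ge3s/2$ eventually. Since $s\to\infty$, we have $P\{\operatorname{Bin}(p,q_d)<s\}\to0$.

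It remains to check the case $d<n$. Then $\omega<1$ and $\log p\asymp n\omega^2$. We have $n\omega\gamma=O(\ell)$: this is trivial if $\gamma<1/n$, and otherwise follows from $\ell'\le\ell$. Therefore $\gamma/\omega=O(\ell/\log p)\to0$. Consequently $d\ge n\gamma$ and $(1-\gamma^2)^{-2n}=p^{o(1)}$.

By convexity, $4nI(d/n)\ge(1+\epsilon)\log p$. Since $n=p^{o(1)}$, it follows that $p\chi\le p^{-\epsilon+o(1)}\to0$. The lower bound follows.

*Upper bound: reductions.* The ratio $\Gamma$ increases continuously from 0 with $\gamma$, and reducing $\gamma$ enlarges the model. We may therefore assume that $\Gamma$ is a constant greater than 1. Then $\gamma\asymp\ell'/(n\omega)$.

Eventually $\gamma\ge1/n$, so $\ell'\le\ell$ and $\gamma=O(\ell/\sqrt n)$. For classification the latter bound gives $\ell'\ge\ell/2-O(\log\ell)$. For testing, $\ell'\ge\ell/2$ directly. Thus
$$\ell'\asymp\ell,\qquad\gamma\asymp\gamma_0.$$
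By passing to subsequences, we may assume that $\gamma$ is bounded away from zero or that $\gamma\to0$.

*Margins bounded away from zero.* Here $n\omega\asymp\ell=o(\log p)$. If $\omega<1$, then $\log p\le4n\omega$, so eventually $\omega=1$. Hence $n\asymp\ell'=o(\log p)$ and $(s/p)\beta^{2n}\ge e^{(\Gamma-1)\ell'}$. The relevant right side in (A.7) diverges, and the variance bound $Rn^4\,576^n/p$ tends to zero. The procedures of Section A.3 are therefore consistent.

*Margins tending to zero.* By Section A.4, applied with $\lceil s/2\rceil$ in place of $s$, there is a constant $C_1>1$ such that $\mathcal C_0$ and $\mathcal T_0$ are uniformly consistent when at least $s/2$ margins exceed $C_1\gamma$. Here we have used $s\gamma^2\ge s/n^2\to\infty$.

Fix $\epsilon\in(0,1/4)$ with $(1-\epsilon)(1-2\epsilon)\Gamma>1+\epsilon$. Then fix $\delta\in(0,\epsilon^2/16)$, small in terms of $\epsilon$ and $C_1$. In (2.7) take
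$$r=\lfloor(1-2\epsilon)n\omega/2\rfloor,\qquad M=\lceil r\gamma/\epsilon\rceil,\qquad m\text{ odd with }m\sim\delta/\gamma.$$
Note that $r\gamma\asymp\ell\to\infty$, that $M<r$ eventually, and that $r/m\asymp\ell$.

For large $p$, the degree is at most $d=2r+8Mm\le(2+\epsilon)r\le(1-\epsilon)N\omega$. By convexity, $4NI(d/N)\le(1-\epsilon)\log p$. By Lemma 4, $\|\phi\|$ and $\|\psi\|$ are at most $e^{O(\ell)}=p^{o(1)}$. Lemma 1 therefore bounds both variances by $p^{-\epsilon+o(1)}$, which is $o(\eta^2)$ for $\eta=2/m$.

So, with probability tending to 1 uniformly, $\bar A(\phi)$ and $\bar B(\psi)$ are within $\eta$ of their means. On that event, by Lemma 2, any decision that $\mathcal C_1$ bases on $\bar A(\phi)$ is correct, and $\bar B(\psi)\le2\eta$ if all medians agree.

If at least $s/2$ margins exceed $C_1\gamma$, we are done. Otherwise at least $s/2$ margins lie in $[\gamma,C_1\gamma]$, and we show that the threshold $2\eta$ is exceeded. Let $\gamma_k$ be such a margin, and put $h=1/r=o(\gamma)$. Suppose that $|u-\gamma_k|\le h$ and $|v+\gamma_k|\le h$. We bound the factors of (2.7) in turn.

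Since $z_j\ge(j-\frac12)^2/r^2$, we have $\sum_{j>M}1/z_j\le r^2/M$. Hence $T_{\rm hi}(-\gamma^2)\le e^{\epsilon r\gamma}$, and
$$T_{\rm lo}(uv)\ge T_{\rm lo}\{-(\gamma-h)^2\}\ge\frac{T_r\{1+2(\gamma-h)^2\}}{T_{\rm hi}(-\gamma^2)}\ge\exp[\{2-\epsilon-o(1)\}r\gamma].$$
Next, $|x|\le h$ and $z_+\ge1/4$, so $z_-=x^2/z_+\le4/r^2$. Therefore $T_{\rm hi}(z_-)\ge1-4/M\to1$. Also $K(x)\to1$, because $mh\to0$. Finally, $\delta/2\le my\le3C_1\delta$, so (A.8) gives $K(y)^{2M+1}\ge e^{-\epsilon r\gamma}$ if $\delta$ is small enough.

Thus, for large $p$, Lemma 2 applies with
$$\Phi=\exp\{4(1-\epsilon)r\gamma\}\ge\exp\{(1+\epsilon)\ell'\}.$$
For classification, $s\gamma/p=e^{-\ell'}$, and we obtain
$$\frac{\sigma E\bar A(\phi)+\eta}{\eta}\ge\frac{\kappa m}{16r}\,\frac{s\gamma}p\,\Phi\ge\frac{\kappa m}{16r}\,e^{\epsilon\ell'}\to\infty,$$
because $r/m\asymp\ell'$. For testing, $s/p=e^{-\ell'}$, and similarly
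$$\frac{E\bar B(\psi)+\eta}{\eta}\ge\frac m{8r}\,e^{\epsilon\ell'}\to\infty.$$
The threshold is therefore exceeded with probability tending to 1. So $\mathcal C_1$ and $\mathcal T_1$ are uniformly consistent. ∎
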